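\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cba}{\textsf{CBA}}
\newcommand{\cbap}{\textsf{CBA}$^+$}
\newcommand{\spcbap}{\textsf{SP-CBA}$^+$}
\newcommand{\rmp}{\textsf{RM}$^+$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Bounding the weighted regret of \cbap{} with one telescoping sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Grand-Cl\'ement and Kroer on the
Conic Blackwell Algorithm$^+$ (\cbap), which bounds the regret when decisions and
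payoffs carry different weights. We absorb the ratio of the two weights into the
comparator, which then moves outward along a ray. The theorem follows by summing
one three-line inequality. Polar cones, Moreau's decomposition, summation by parts
and a separate bound on the iterates are not needed. We also derive the
$O(1/\sqrt{T})$ convergence rates for saddle-point problems, with explicit
constants.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the analysis of a parameter-free method for the saddle-point
problem
\begin{equation}\label{eq:spp}
\min_{x\in\X}\max_{y\in\Y}F(x,y).
\end{equation}
The sets $\X\subset\R^n$ and $\Y\subset\R^m$ are convex and compact, and $F$ is
convex in $x$ and concave in $y$, with bounded subgradients. Problem
\eqref{eq:spp} can be solved by letting two regret minimizers play against each
other and averaging their decisions.

\paragraph{Blackwell approachability}
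Blackwell's theorem \cite{blackwell} leads to regret minimizers without step
sizes. On the simplex these include regret matching \cite{hart} and its
thresholded version \rmp{} \cite{tammelin}. For general sets, a reduction of
Abernethy, Bartlett and Hazan \cite{abh} gives the Conic Blackwell Algorithm
(\cba), whose thresholded version \cbap{} is due to Grand-Cl\'ement and Kroer
\cite{gk21,gk}. Their main theorem \cite[Theorem~3.3]{gk}\footnote{All statement
numbers and comments refer to the February 2022 arXiv version of \cite{gk}.} says
that \cbap{} may be run with weights $\omega_t$ while its regret is measured with
other weights $\theta_t$, as long as $\theta_t/\omega_t$ is nondecreasing. Their
saddle-point solver \spcbap{} rests on the case $\omega_t=1$, $\theta_t=t$.

\paragraph{Earlier proofs}
The proof in \cite{gk} extends the argument for \rmp{} \cite{tammelin,brown} and
has two halves. The first bounds the weighted regret in terms of the last iterate.
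It passes from regret to a distance from the polar cone, uses Moreau's
decomposition to get inequalities in the order induced by that cone, sums them by
parts, and converts back to a distance. The second half is a separate recursion
for the norm of the iterate. Both draw on a six-part lemma about cones
\cite[Lemma~3.2]{gk}.

A shorter proof is known for $\theta_t=\omega_t$. Farina et al.\ \cite{fks} and
Flaspohler et al.\ \cite{flaspohler} recognized \rmp{} as projected gradient
descent on a cone, and Chakrabarti et al.\ \cite{cgk} carried this view to
treeplexes. Kwon \cite{kwon} and Grand-Cl\'ement, Kwon and Orabona \cite{gko}, the
works closest to ours, analyze \cbap{} by applying the gradient descent inequality
to a fixed comparator and then optimizing its scale. Weighted variants of \rmp{}
are studied through mirror descent in \cite{xu}. The usual way to bring in a second
sequence of weights is to multiply the $t$-th inequality by $\theta_t/\omega_t$.
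The sum then no longer telescopes. Summation by parts leaves the distances from the
iterates to the comparator, and these need their own estimate because the cone is
unbounded.

\subsection{Our Contributions}
\begin{itemize}
\item \textit{A one-step proof of the weighted regret bound.}
We multiply the \emph{comparator} by $\theta_t/\omega_t$, and leave the inequality
unscaled. This produces the weights $\theta_t$ exactly, and the motion of the
comparator can only lower our potential. One telescoping sum then proves the theorem
for all admissible weights (Theorem~\ref{th:main}). About the projection, we use
only that it does not increase the distance to a point of the set.
\item \textit{Consequences for saddle-point problems.}
We recover the rates of \cite{gk} for polynomial weights (Theorem~\ref{th:spp})
and for alternation (Theorem~\ref{th:alt}). No result of \cite{gk} is assumed.
\end{itemize}

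The new step is the choice of comparator. When $\theta_t=\omega_t$, our proof
reduces to the argument of \cite{kwon,gko}, from which we take the free scale $c$.
Moving comparators are classical in tracking bounds \cite{herbster,zinkevich},
where one pays for the length of their path. We pay nothing for it, because any two
vectors in the cone have a nonnegative inner product, a fact also used in \cite{gk}.
Finally, the constant printed in \cite{gk} is correct only if $L$ bounds the payoff
vectors, rather than the losses. We prove that statement, and also the best
possible constant under the other reading (Remark~\ref{rem:constant}).

\section{Repeated games and weighted regret}\label{sec:game}
We write $\|\cdot\|$ for the Euclidean norm. At iteration $t$, the players pick
$x_t\in\X$ and $y_t\in\Y$, and they observe a subgradient
$f_t\in\partial_xF(x_t,y_t)$ and a supergradient $g_t\in\partial_yF(x_t,y_t)$.
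Their losses are $f_t$ and $-g_t$. Given decision weights $\theta_t\ge0$ with
$S_T=\sum_{t=1}^T\theta_t>0$, their regrets are
\[
R_T^x=\max_{x\in\X}\sum_{t=1}^T\theta_t\ip{f_t}{x_t-x},\qquad
R_T^y=\max_{y\in\Y}\sum_{t=1}^T\theta_t\ip{g_t}{y-y_t}.
\]
By convexity and concavity,
\begin{equation}\label{eq:lin}
F(x_t,y)-F(x,y_t)\le\ip{f_t}{x_t-x}+\ip{g_t}{y-y_t}
\qquad\text{for all }x\in\X,\ y\in\Y.
\end{equation}
Let $(\bar x_T,\bar y_T)=\sum_{t=1}^T\theta_t(x_t,y_t)/S_T$. Averaging
\eqref{eq:lin} and applying Jensen's inequality gives the standard bound
\begin{equation}\label{eq:folk}
\gap(\bar x_T,\bar y_T):=\max_{y\in\Y}F(\bar x_T,y)-\min_{x\in\X}F(x,\bar y_T)
\le\frac{R_T^x+R_T^y}{S_T}.
\end{equation}
It therefore suffices to study one player who faces arbitrary losses
$f_t\in\R^n$.

\section{Analysis of the Conic Blackwell Algorithm}\label{sec:cba}
\subsection{The algorithms}\label{sec:alg}
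Let $\kappa=\max_{x\in\X}\|x\|$. We exclude the trivial case $\kappa=0$. The cone
\[
\CC=\{\alpha(\kappa,x)\;:\;\alpha\ge0,\ x\in\X\}\subset\R^{n+1}
\]
is closed and convex, and we write $\pi$ for the orthogonal projection onto it.
Fix payoff weights $\omega_t>0$. Both algorithms start from $u_0=0$ and do the
following for $t=1,2,\dots$
\begin{enumerate}
\item Write $\pi(u_{t-1})=\alpha_t(\kappa,x_t)$ with $\alpha_t\ge0$ and
$x_t\in\X$, and play $x_t$. If $\pi(u_{t-1})=0$, any $x_t\in\X$ may be played.
\item Observe $f_t$ and form the payoff vector
$v_t=(\ip{f_t}{x_t}/\kappa,\,-f_t)$.
\item For \cbap, set $u_t=\pi(u_{t-1}+\omega_tv_t)$. For \cba, set
$u_t=u_{t-1}+\omega_tv_t$.
\end{enumerate}
For \cbap{} we always have $\pi(u_t)=u_t$.\footnote{The pseudocode in \cite{gk}
omits the projection at $t=1$, although the text and proofs there assume that
$u_t\in\CC$ for all $t$. Without this projection, $x_2$ need not lie in $\X$.}
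The definition of $v_t$ gives
\begin{equation}\label{eq:payoff}
\ip{v_t}{(\kappa,x)}=\ip{f_t}{x_t-x}\quad\text{for all }x\in\X,
\qquad\text{and so}\qquad \ip{v_t}{\pi(u_{t-1})}=0,
\end{equation}
where the second identity comes from taking $x=x_t$ in the first.

\subsection{Regret bounds}\label{sec:regret}
The following is the main theorem of \cite{gk}. For positive weights, its
hypothesis is the same as the condition
$\theta_{t+1}/\theta_t\ge\omega_{t+1}/\omega_t$ used there.

\begin{theorem}\label{th:main}
Run \cbap{} with payoff weights $\omega_t>0$. Let $\theta_t\ge0$ be decision
weights such that $\theta_t/\omega_t$ is nondecreasing. Then, for every sequence
of losses and every $T\ge1$,
\begin{equation}\label{eq:main}
R_T^x\le\sqrt2\,\kappa\,\frac{\theta_T}{\omega_T}
\sqrt{\sum_{t=1}^T\omega_t^2\|v_t\|^2}.
\end{equation}
In particular, if $\|v_t\|\le L$ for all $t$, then
\begin{equation}\label{eq:avg}
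\frac{R_T^x}{S_T}\le\sqrt2\,\kappa L\,\frac{\theta_T}{\omega_T}\,
\frac{\sqrt{\sum_{t=1}^T\omega_t^2}}{\sum_{t=1}^T\theta_t}.
\end{equation}
If only $\|f_t\|\le L$ is assumed, then \eqref{eq:avg} holds with $2$ in place of
$\sqrt2$.
\end{theorem}

We need one textbook property of projections, valid for every closed convex set.
Appendix~\ref{app:proj} recalls its proof.

\begin{lemma}\label{lem:proj}
For $a\in\R^{n+1}$ and $z\in\CC$, we have $\ip{a-\pi(a)}{z-\pi(a)}\le0$, and
hence $\|\pi(a)-z\|\le\|a-z\|$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $x\in\X$ and $c>0$. Define comparators in $\CC$, and a potential, by
\[
z_0=0,\qquad z_t=c\,\frac{\theta_t}{\omega_t}\,(\kappa,x),\qquad
\Phi(u,z)=\|u-z\|^2-\|z\|^2=\|u\|^2-2\ip{u}{z}.
\]
For every $t\ge1$,
\begin{align}
\Phi(u_t,z_t)
&\le\Phi(u_{t-1}+\omega_tv_t,\,z_t)\label{eq:s1}\\
&=\Phi(u_{t-1},z_t)+\omega_t^2\|v_t\|^2-2c\,\theta_t\ip{f_t}{x_t-x}\label{eq:s2}\\
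&\le\Phi(u_{t-1},z_{t-1})+\omega_t^2\|v_t\|^2-2c\,\theta_t\ip{f_t}{x_t-x}.
\label{eq:s3}
\end{align}
Step \eqref{eq:s1} is Lemma~\ref{lem:proj}. Step \eqref{eq:s2} expands the square
and uses \eqref{eq:payoff}. Step \eqref{eq:s3} holds because
$u_{t-1}=\alpha_t(\kappa,x_t)$ and $\theta_t/\omega_t$ is nondecreasing, so that
$\ip{u_{t-1}}{z_t-z_{t-1}}$ is a nonnegative multiple of
$\kappa^2+\ip{x_t}{x}$, which is nonnegative by Cauchy--Schwarz.

Sum over $t=1,\dots,T$. Since $\Phi(u_0,z_0)=0$ and
$\Phi(u_T,z_T)\ge-\|z_T\|^2\ge-2c^2\kappa^2(\theta_T/\omega_T)^2$, we get
\[
\sum_{t=1}^T\theta_t\ip{f_t}{x_t-x}
\le\frac1{2c}\sum_{t=1}^T\omega_t^2\|v_t\|^2
+c\,\kappa^2\Big(\frac{\theta_T}{\omega_T}\Big)^2 .
\]
Taking the infimum over $c>0$ gives \eqref{eq:main}, and \eqref{eq:avg} follows.
For the last claim, note that
$\|v_t\|^2=\ip{f_t}{x_t}^2/\kappa^2+\|f_t\|^2\le2\|f_t\|^2$.
\end{proof}

\begin{remark}\label{rem:constant}
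Inequality \eqref{eq:avg} is the bound stated in \cite[Theorem~3.3]{gk}. There,
$L$ is introduced as a bound on $\|f_t\|$, but the proof uses it as a bound on
$\|v_t\|$. Under the first reading, no constant below $2$ is valid. Indeed, for
$\X=[-1,1]$, $T=1$ and $x_1=f_1=\omega_1=\theta_1=1$, we have $\kappa=L=1$ and
$R_1^x=2$. For unweighted regret, the constant $2$ and its optimality already
appear in \cite[Section~5]{gko}.
\end{remark}

\begin{remark}
The same proof covers weighted averaging for \rmp{} \cite{tammelin,brown}. Let
$\X$ be the simplex, $\CC=\R^n_+$ and $v_t=\ip{f_t}{x_t}(1,\dots,1)-f_t$, and
replace $(\kappa,x)$ by $x$ throughout. Since $\ip{x_t}{x}\ge0$ and $\|x\|\le1$,
we obtain \eqref{eq:main} without the factor $\sqrt2\,\kappa$.
\end{remark}

The saddle-point rates of \cite{gk} also cover \cba{} with a single sequence of
weights \cite[Theorem~3.1]{gk}. For completeness we include this case. It follows
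from the same potential, with the classical correction for lazy projections
\cite{zinkevich}.

\begin{theorem}\label{th:cba}
If $\theta_t=\omega_t$ for all $t$, the conclusions of Theorem~\ref{th:main} also
hold for \cba.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:cba}]
Fix $x\in\X$ and $c>0$, and let $z=c(\kappa,x)$ and $e_t=u_t-\pi(u_t)$. Using in
turn $\|e_t-e_{t-1}\|^2\ge0$, Lemma~\ref{lem:proj} and \eqref{eq:payoff},
\[
\|e_t\|^2-\|e_{t-1}\|^2\ge2\ip{e_{t-1}}{e_t-e_{t-1}}
\ge2\omega_t\ip{e_{t-1}}{v_t}=2\omega_t\ip{u_{t-1}}{v_t}.
\]
The right-hand side is the cross term in the expansion of
$\|u_{t-1}+\omega_tv_t\|^2$. Hence $\Psi_t=\Phi(u_t,z)-\|e_t\|^2$ satisfies
\[
\Psi_t\le\Psi_{t-1}+\omega_t^2\|v_t\|^2-2c\,\omega_t\ip{f_t}{x_t-x}.
\]
We have $\Psi_0=0$, and $\Psi_T\ge-\|z\|^2$ because $\|e_T\|\le\|u_T-z\|$. Now sum
over $t$ and minimize over $c$ as before.
\end{proof}

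\subsection{Convergence rates for saddle-point problems}\label{sec:spp}
We return to \eqref{eq:spp}. From now on, $L$ bounds every $\|f_t\|$ and
$\|g_t\|$, and $\bar\kappa$ is the largest norm of a point of $\X$ or $\Y$. The
next theorem contains both parts of \cite[Theorem~3.4]{gk}. It is proved in
Appendix~\ref{app:spp}.

\begin{theorem}\label{th:spp}
Let $\omega_t=t^p$ and $\theta_t=t^q$ with $0\le p\le q$. Suppose that both
players use \cbap, or that $p=q$ and both use \cba. Then
\[
\gap(\bar x_T,\bar y_T)\le
\frac{4\sqrt2\,\bar\kappa L\,(q+1)}{\sqrt{p+1}\,\sqrt T}.
\]
\end{theorem}

\subsection{Convergence rates with alternation}\label{sec:alt}
Under alternation, the second player begins with a decision $y_0$. At iteration
$t$, it sees $x_t$ and updates with $g_{t-1}\in\partial_yF(x_t,y_{t-1})$ before
choosing $y_t$. The first player still observes $f_t\in\partial_xF(x_t,y_t)$. The
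algorithm \spcbap{} runs \cbap{} for both players in this way, with $\omega_t=1$,
and returns
\[
(\hat x_T,\hat y_T)=\frac{2}{T(T+3)}\sum_{t=1}^T(t+1)\,(x_{t+1},y_t).
\]
As in \cite{gk}, the guarantee for alternation needs two assumptions. First,
$F(\cdot,y)$ is affine for each $y$, and $f_t$ is the slope of $F(\cdot,y_t)$.
Second, the first player uses one fixed decision at all iterations $t\ge1$ with
$\pi(u_{t-1})=0$.

\begin{theorem}\label{th:alt}
Under these assumptions, the following statements hold.
\begin{enumerate}
\item Let the first player use \cba{} or \cbap{} with payoff weights
$\omega_t>0$, and let $w_t=\pi(u_t)$. With the convention $0/0=0$,
\[
F(x_{t+1},y_t)-F(x_t,y_t)\le
-\frac{\kappa\,\|w_t-w_{t-1}\|^2}{\omega_t\|w_t\|_\infty}.
\]
\item The output of \spcbap{} satisfies
$\gap(\hat x_T,\hat y_T)\le8\bar\kappa L/\sqrt T$.
\end{enumerate}
\end{theorem}

The first statement is \cite[Theorem~3.6]{gk}, which extends a result of Burch et
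al.\ \cite{burch} for the simplex. Our proof, in Appendix~\ref{app:alt}, follows
that of \cite{gk}. The only saving is that the main inequality also settles the
case $w_t=0$, which makes \cite[Lemma~D.1]{gk} unnecessary.

\section{Conclusion}
Each payoff vector of \cbap{} is orthogonal to the current iterate, so
reweighting the regret of an iteration is the same as rescaling the comparator at
that iteration. Moving the comparator outward along its ray never increases the
potential. Together, these two facts prove the theorem for two sequences of weights
with just one inequality, \eqref{eq:s3}, beyond the basic analysis of projected
gradient descent.

\appendix
\section{Proof of Lemma~\ref{lem:proj}}\label{app:proj}
The segment from $\pi(a)$ to $z$ lies in $\CC$, so the function
$s\mapsto\|a-\pi(a)-s(z-\pi(a))\|^2$ is minimized over $[0,1]$ at $s=0$. Its
derivative there, $-2\ip{a-\pi(a)}{z-\pi(a)}$, is therefore nonnegative. Expanding
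its value at $s=1$ then gives $\|a-z\|^2\ge\|z-\pi(a)\|^2$. \qed

\section{Proof of Theorem~\ref{th:spp}}\label{app:spp}
For $r\ge0$, let $A_r=\sum_{t=1}^T(t/T)^r$, so that $S_T=T^qA_q$. By
Theorem~\ref{th:main} or Theorem~\ref{th:cba}, each player has regret at most
$2\bar\kappa L\,T^q\sqrt{A_{2p}}$. By \eqref{eq:folk}, the gap is at most
$4\bar\kappa L\sqrt{A_{2p}}/A_q$. We have $A_r\ge1$, and comparison with an
integral gives $T/(r+1)\le A_r\le1+T/(r+1)$. Since $q\ge p$,
\[
\frac{A_{2p}}{A_q^2}\le\frac1{A_q}+\frac{T}{(p+1)A_q^2}
\le\frac{q+1}{T}+\frac{(q+1)^2}{(p+1)T}\le\frac{2(q+1)^2}{(p+1)T}.
\]
Taking square roots proves the theorem. \qed

\section{Proof of Theorem~\ref{th:alt}}\label{app:alt}
\begin{enumerate}
\item In both algorithms, $w_{t-1}$ and $w_t$ are the projections of $u_{t-1}$ and
$u_{t-1}+\omega_tv_t$. Apply the first inequality of Lemma~\ref{lem:proj} to each
of these two points, taking for $z$ the projection of the other, and add. With
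\eqref{eq:payoff} and $w_t=\alpha_{t+1}(\kappa,x_{t+1})$, this gives
\[
\|w_t-w_{t-1}\|^2\le\omega_t\ip{v_t}{w_t-w_{t-1}}
=\omega_t\alpha_{t+1}\ip{f_t}{x_t-x_{t+1}}.
\]
Here $\ip{f_t}{x_t-x_{t+1}}=F(x_t,y_t)-F(x_{t+1},y_t)$, and
$\alpha_{t+1}=\|w_t\|_\infty/\kappa$ because $\|x_{t+1}\|_\infty\le\kappa$. If
$w_t\ne0$, divide by $\omega_t\alpha_{t+1}$. If $w_t=0$, the display forces
$w_{t-1}=0$, so $x_{t+1}=x_t$ and both sides of the claim vanish.

\item By the first part, $F(x_{t+1},y_t)\le F(x_t,y_t)$. Hence, for all $x\in\X$
and $y\in\Y$,
\begin{align*}
F(x_{t+1},y)-F(x,y_t)
&\le\big(F(x_{t+1},y)-F(x_{t+1},y_t)\big)+\big(F(x_t,y_t)-F(x,y_t)\big)\\
&\le\ip{g_t}{y-y_t}+\ip{f_t}{x_t-x}.
\end{align*}
Multiply by $t+1$ and sum over $t=1,\dots,T$. Apply Theorem~\ref{th:main} to
$x_1,\dots,x_T$ with decision weights $2,\dots,T+1$, and to $y_0,y_1,\dots,y_T$
with decision weights $0,2,\dots,T+1$. Each of the two regrets is at most
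$2\bar\kappa L(T+1)^{3/2}$. By Jensen's inequality and $(T+1)^3\le T(T+3)^2$,
\[
\gap(\hat x_T,\hat y_T)\le\frac{8\bar\kappa L\,(T+1)^{3/2}}{T(T+3)}
\le\frac{8\bar\kappa L}{\sqrt T},
\]
which is the claimed rate. \qed
\end{enumerate}

\end{document}
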